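# Proximal gradient with a Gaussian unmatched adjoint: the sharp stability threshold over convex penalties and smooth convex data terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the proximal gradient algorithm when the adjoint of an $M\times N$ Gaussian matrix $H$, with $M\le N=O(M)$, is replaced by $K=H^\top+\varepsilon G^\top$, where $G$ is an independent copy of $H$. The convex penalty and the convex data term, which has a 1-Lipschitz gradient, are fixed in advance. The data contain Gaussian noise and satisfy a signal-to-noise and nondegeneracy condition. We prove that any ridge parameter above $\kappa_*=\varepsilon^4/(4+4\varepsilon^2)$ stabilizes the algorithm for small, dimension-free step-sizes, whereas monotonicity requires order $\varepsilon^2N/M$ when $N>M$ and $\varepsilon$ is small. With probability $1-e^{-cM}$, all orbits starting in a ball of doubly exponential radius approach one point at a linear rate, up to a doubly exponentially small error. This error vanishes under a complexity condition met by the $\ell_1$, total variation, nuclear norm and Huber functions. If $N\ge(1+\kappa_*)M$, no smaller threshold is valid for all penalties. The proof rests on an asymptotic, two-sided, matrix version of Gordon's inequality.

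## 1. Introduction

Many imaging tasks consist in estimating a signal $\bar x\in\mathbb R^N$ from measurements
$$y=H\bar x+b\in\mathbb R^M ,\tag{1}$$
where $H$ is known and $b$ is noise. The estimate is often computed by the proximal gradient algorithm (PGA), which applies $H$ and $H^\top$ at each iteration. In tomography, $H^\top$ is commonly replaced by a cheaper backprojector $K$ [20]. The iteration then no longer minimizes a criterion, and it may diverge. The usual remedy is a ridge term of weight $\kappa$. Since this term biases the reconstruction, one wants to know how small $\kappa$ can be.

For quadratic criteria, convergence is decided by the eigenvalues of $L=KH+\kappa\,\mathrm{Id}$ [8, 9]. For a general convex penalty, Chouzenoux, Pesquet, Riddell, Savanier and Trousset [7] proved convergence when $L$ is cocoercive, hence monotone. They pointed out the gap with the eigenvalue condition [7, Remark 3.17] and asked about robust data terms. Later works treat other algorithms and data terms under deterministic conditions of monotonicity or semimonotonicity type [6, 13, 16].

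No condition on $L$ alone can close this gap. If $\langle h,Lh\rangle<0$, PGA diverges when the penalty is the indicator of the line $\mathbb Rh$. In practice, however, the penalty is not designed against the backprojector. The relevant question is therefore which of the two conditions governs a penalty that is fixed in advance. We answer it for Gaussian pairs $(H,K)$ with $(1+\kappa_*)M\le N=O(M)$: no convex penalty needs more regularization than the worst linear subspace constraint.

Existing probabilistic methods do not give such a statement. State evolution [5, 17] follows one starting point, chosen independently of the matrices, for a limited time. Gordon's inequality [12, 19] concerns a bilinear form in one pair of vectors, whereas an orbit involves many vectors. The Kac–Rice formula counts equilibria [10] but does not exclude cycles or chaos. That stability of random nonlinear systems should be governed by a spectral edge is a prediction going back to [18].

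The contributions of this paper are:

- an asymptotic comparison inequality for the two-sided action of a Gaussian pair on finitely many vectors (Theorem 3.3);
- under Assumption 3.1 and for small step-sizes, a linear convergence bound above $\kappa_*$ that holds for all iterations and for all starting points in a ball of doubly exponential radius, up to a doubly exponentially small error (Theorem 3.11(i));
- exact convergence, to the unique fixed point in that ball, under a complexity condition on the proximity operator and the gradient (Theorem 3.11(ii));
- a proof that $\kappa_*$ cannot be lowered when $N\ge(1+\kappa_*)M$ (Proposition 3.12).

The comparison inequality combines Gaussian interpolation with Panchenko's idea [15] that the Ghirlanda–Guerra identities [11, 14] force overlap matrices to be symmetric. Its surrogate matrices have the form familiar from Gaussian conditioning [5].

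Section 2 fixes the notation. Section 3 contains the analysis, Section 4 gives examples, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Notation and mathematical background

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product, and $\|\cdot\|$ for the spectral norm. For a square matrix $\Sigma$, set
$$\operatorname{tr}_\pm\Sigma=\max\{\pm\operatorname{tr}(\Pi\Sigma)\mid \Pi=\Pi^\top,\ 0\preceq\Pi\preceq \mathrm{Id}\}.$$
The maximum is attained at an orthogonal projector. These functions are subadditive, $\operatorname{tr}_\pm(XY^\top)\le|X||Y|$, and $\operatorname{tr}_\pm(E\Sigma E^\top)\le\operatorname{tr}_\pm\Sigma$ if $\|E\|\le1$.

We use the basic theory of monotone operators [4]. In particular, the firmly nonexpansive maps are the resolvents of maximal monotone operators. They include proximity operators and 1-Lipschitz gradients of convex functions.

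A random matrix is *standard* if its entries are independent $\mathcal N(0,1/M)$ variables. We use Gaussian concentration for Lipschitz functions freely. An event holds *with high probability* if its probability is at least $1-e^{-cM}$ for some $c>0$ and all large $M$. The symbol $o(1)$ denotes a quantity tending to $0$ in probability as $M\to\infty$. Both notions are uniform over all deterministic data obeying the stated bounds.

A standard matrix of size $M\times N$, with $N\le\bar qM$, has norm at most $\ell_0=\sqrt{\bar q}+2$ with high probability. One with $M$ rows and a fixed number of columns has norm $1+o(1)$.

### 2.2. Proximal gradient algorithm for a penalized criterion

Let $g$ be proper, convex and lower semicontinuous, and let $\psi$ be convex with a 1-Lipschitz gradient. For the criterion $\psi(Hx-y)+g(x)+\frac\kappa2|x|^2$, PGA with step-size $\gamma>0$ and backprojector $K$ reads
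$$x_{n+1}=\operatorname{prox}_{\gamma g}\big((1-\gamma\kappa)x_n-\gamma K\nabla\psi(Hx_n-y)\big).\tag{2}$$
The least-squares setting of [7] is $\psi=\frac12|\cdot|^2$.

## 3. Convergence analysis with a Gaussian adjoint mismatch

### 3.1. Mismatched algorithm

Fix positive constants $\varepsilon,\kappa,\bar q,R$, and set
$$\rho=\frac1{\sqrt{1+\varepsilon^2}},\qquad\bar\rho=\sqrt{1-\rho^2},\qquad\kappa_*=\frac{\bar\rho^4}{4\rho^2}=\frac{\varepsilon^4}{4(1+\varepsilon^2)}.$$

**Assumption 3.1**

(i) $M\le N\le\bar qM$, $K=H^\top+\varepsilon G^\top$ and $b=\bar b+\sigma z$, where $H$, $G$ and the vector $z$ are independent and standard.

(ii) The functions $g,\psi$ of Section 2.2, the vectors $\bar x,\bar b$ and the number $\sigma>0$ are deterministic.

(iii) The minimizer $x_g$ of $g+\frac\kappa2|\cdot|^2$ satisfies
$$|x_g-\bar x|+|\nabla\psi(-\bar b)|\le R\sigma,\qquad \mathbb E|\nabla\psi(Hx_g-y)|\ge\sigma/R .$$

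(iv) $\kappa>\kappa_*$.

The first condition in (iii) bounds the signal-to-noise ratio. The second says that the data term is active. For least squares it holds as soon as $R\ge2$.

**Notation 3.2** By rescaling, we take $\sigma=1$. Append the column $-z$ to $H$ and an independent standard column to $G$, and rename $N+1$ and $\bar q+1$ as $N$ and $\bar q$. Set
$$h_n=(x_n-\bar x,1),\quad T(p,t)=\big(\operatorname{prox}_{\gamma g}(p+(1-\gamma\kappa)\bar x)-\bar x,\,1\big),\quad U(r)=\nabla\psi(r-\bar b).$$
Then (2) becomes
$$h_{n+1}=T\big((1-\gamma\kappa)h_n-\gamma KU(Hh_n)\big).\tag{3}$$
Write $T=(\mathrm{Id}+\gamma\mathcal A)^{-1}$ and $h_g=(\mathcal A+\kappa\,\mathrm{Id})^{-1}0$. We shall only use that $T$ and $U$ are firmly nonexpansive and that
$$|T(\cdot)|\ge1,\qquad|h_g|+|U(0)|\le R+1,\qquad\mathbb E|U(Hh_g)|\ge1/R.\tag{4}$$
Finally, let $V=\rho K^\top$ and write $H=\rho V+\bar\rho W$. The matrices $V$ and $W$ are independent and standard.

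### 3.2. A comparison inequality

Fix an integer $k$. A *frame* is a matrix $E=[E_1,E_2]$, with two blocks of $k$ columns, such that $E_1^\top E_1=\mathrm{Id}$, $E_1^\top E_2=0$ and $\|E_2\|\le1$.

Let $\Xi,\Xi_\perp\in\mathbb R^{M\times2k}$ and $B,B_\perp\in\mathbb R^{N\times2k}$ be independent and standard, with blocks $\Xi=[\Xi_1,\Xi_2]$ and $B=[B_1,B_2]$. Put $\Xi_V=\rho\Xi+\bar\rho\Xi_\perp$ and $B_H=\rho B+\bar\rho B_\perp$. Frames $E\in\mathbb R^{N\times2k}$ and $F\in\mathbb R^{M\times2k}$ define the *surrogate pair*
$$\widehat H=\Xi E^\top+FB_H^\top,\qquad\widehat V=\Xi_VE^\top+FB^\top.\tag{5}$$
The next result says that whatever $H$ and $V^\top$ can do to $k$ vectors each, some surrogate pair can do approximately.

**Theorem 3.3** *Fix $k$ and $R_1$. Let $\Theta$ be a nonempty deterministic set of tuples $\theta=(E_1,F_1,P,Q)$, where $E_1\in\mathbb R^{N\times k}$ and $F_1\in\mathbb R^{M\times k}$ have orthonormal columns and $|P|,|Q|\le R_1$. Set*
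$$d^2=\inf_{\theta\in\Theta}\big(|HE_1-P|^2+|V^\top F_1-Q|^2\big),\qquad \hat d^{\,2}=\inf_{\theta\in\Theta,\,E_2,F_2}\big(|\widehat HE_1-P|^2+|\widehat V^\top F_1-Q|^2\big).$$
*Then $\mathbb Ed^2\ge\mathbb E\hat d^{\,2}-o(1)$, uniformly in $\Theta$. In particular, if $\mathbb P(\hat d\ge\eta)\ge\frac12$ for a fixed $\eta>0$, then $d>0$ with high probability.*

*Proof:* The last claim follows from the first, because $d$ is a 2-Lipschitz function of $(V,W)$.

Fix $\delta>0$. Replacing $\Theta$ by a $\delta$-net contained in it increases $\hat d$ and changes $\mathbb Ed^2$ by $O(\delta)$. We may thus assume $\log\operatorname{card}\Theta\le C_\delta M$. Set $\beta_0=C_\delta/\delta$ and $\beta=\beta_0M$.

*Step 1: the cost.* For $A\in\mathbb R^{M\times k}$ and $D\in\mathbb R^{2k\times k}$, let
$$\varphi(F_1,A,D)=\tfrac12\min_{F_2}|A+FD|^2,$$
and define $\varphi(E_1,A,D)$ likewise in $\mathbb R^N$. The optimal residual $\Lambda=A+FD$ is unique. Projecting $F_2$ onto the range of $[F_1,A]$ shows that the columns of $\Lambda$ lie in that range. Since $\|F\|\le1$, the function $\varphi-|D|^2/2$ is concave in $D$.

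Suppose that the lower block $D_\flat$ of $D$ is invertible. Then the optimal $F_2$ is unique, and $\varphi$ is $C^1$ with $\nabla_A\varphi=\Lambda$ and $\nabla_D\varphi=F^\top\Lambda$. Moreover $F_2$ minimizes $\langle(\mathrm{Id}-F_1F_1^\top)\Lambda D_\flat^\top,\cdot\rangle$ over the admissible contractions. A singular value decomposition then gives
$$FF^\top\Lambda=\Lambda.\tag{6}$$

*Step 2: interpolation.* Let $Z_1,Z_2\in\mathbb R^{2k\times k}$ be further independent standard matrices, and let $\vartheta$ be a constant to be chosen. For $t\in[0,1]$, set
$$\begin{aligned}A_1&=\sqrt t\,HE_1+\sqrt{1-t}\,\Xi_1-P,&D_1&=\sqrt{1-t}\,(B_H^\top E_1+\vartheta Z_1),\\ A_2&=\sqrt t\,V^\top F_1+\sqrt{1-t}\,B_1-Q,&D_2&=\sqrt{1-t}\,(\Xi_V^\top F_1+\vartheta Z_2),\end{aligned}$$
and $c_\theta=\varphi(F_1,A_1,D_1)+\varphi(E_1,A_2,D_2)$. Then $2\min_\theta c_\theta$ equals $d^2$ at $t=1$ and $\hat d^{\,2}+o(1)$ at $t=0$.

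We add a small perturbation. Put $\Phi=[E_1,A_2]$ and $\omega_\theta=(\Phi,D_2)$, and define
$$a(\omega,\omega')=|\Phi^\top\Phi'-\Phi'^\top\Phi|^2+|\Phi^\top\Phi-\Phi'^\top\Phi'|^2+|D_2-D_2'|^2.$$
Let $\mathsf S_\pm$ symmetrize and antisymmetrize the two column indices of $\Phi\otimes\Phi$, and set
$$f_1(\omega)=\big(\mathsf S_+(\Phi\otimes\Phi),\,\Phi^\top\Phi,\,D_2\big),\qquad f_2(\omega)=\big(\mathsf S_-(\Phi\otimes\Phi),\,\Phi\Phi^\top\big).$$
Expanding the squares gives $a=a_1-a_2$, where $a_i=|f_i(\omega)-f_i(\omega')|^2$.

Let $(\chi_{ij})_{i,j\ge0}$ be independent centered Gaussian fields in $\omega$, with covariances $e^{-ia_1-ja_2}$. For parameters $v_{ij}\in[1,2]$, set
$$\chi=\sum_{i,j}2^{-i-j}v_{ij}\chi_{ij},\qquad\tilde c_\theta=c_\theta-\frac{M^{1/3}}\beta\chi(\omega_\theta),\qquad\mathcal F=-\frac1\beta\log\sum_\theta e^{-\beta\tilde c_\theta}.$$
On bounded sets, the directional derivatives of $\chi$ of order at most two have bounded variance. Both the dimension of $\omega$ and $\log\operatorname{card}\Theta$ are $O(M)$. Hence the maxima over $\theta$ of $|\chi|$, $|\nabla\chi|$ and $|\Delta_{D_2}\chi|$ are $O(\sqrt M)$ in every $L^p$. The corresponding perturbations of $c_\theta$ are $O(M^{-1/6})$.

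Let $[\,\cdot\,]$ denote the average over independent samples $\theta,\theta',\dots$ drawn with weights proportional to $e^{-\beta\tilde c_\theta}$. Primes refer to $\theta'$. Write $\Xi=\rho\Xi_V+\bar\rho\Xi_W$. Let subscripts $1$ and $0$ denote differentiation with respect to $\sqrt t\,(V,W)$ and $\sqrt{1-t}\,(\Xi_V,\Xi_W,B,B_\perp,Z_1,Z_2)$, respectively. Gaussian integration by parts gives
$$\frac{d}{dt}\mathbb E\mathcal F=\frac1{2M}\mathbb E[\Delta_1\tilde c_\theta-\Delta_0\tilde c_\theta]+\frac{\beta_0}4\mathbb E\big[|\nabla_0\tilde c_\theta-\nabla_0\tilde c_{\theta'}|^2-|\nabla_1\tilde c_\theta-\nabla_1\tilde c_{\theta'}|^2\big].$$
In the first term the Laplacians in $A_1,A_2$ cancel, and $\Delta_D\varphi\le2k^2$. This term is therefore at least $-O(1/M)$. To justify the computation, mollify $\varphi$, which preserves this bound, and pass to the limit. The lower blocks of $D_1,D_2$ are almost surely invertible for $t<1$.

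Let $\Lambda_1,\Lambda_2$ be the two residuals, let $F,E$ be the optimal frames, and put
$$\mathbf C=(F^\top\Lambda_1,E^\top\Lambda_2),\qquad\Gamma_V=\rho\Lambda_1E_1^\top+F_1\Lambda_2^\top,\qquad\Gamma_W=\bar\rho\Lambda_1E_1^\top.$$
Then $\nabla_1c_\theta=(\Gamma_V,\Gamma_W)$ and $\nabla_0c_\theta=(\Gamma_VE,\Gamma_WE,\Gamma_V^\top F,\Gamma_W^\top F,\vartheta\mathbf C)$. Consequently
$$\frac d{dt}\mathbb E\mathcal F\ge\frac{\beta_0}4\mathbb E\big[\mathcal D+\vartheta^2|\mathbf C-\mathbf C'|^2\big]-o(1),\tag{7}$$
where
$$\mathcal D=\sum_{\Gamma\in\{\Gamma_V,\Gamma_W\}}\big(|\Gamma E-\Gamma'E'|^2+|\Gamma^\top F-\Gamma'^\top F'|^2-|\Gamma-\Gamma'|^2\big).$$

*Step 3: the sign of $\mathcal D$.* We show that $\mathcal D\ge0$ if $\mathbf C=\mathbf C'$ and $a=0$. The matrix $C=F^\top\Gamma E$ is a function of $\mathbf C$, so it is common to the two samples. By (6),
$$\Gamma=FCE^\top,\qquad\Gamma E=FC,\qquad\Gamma^\top F=EC^\top,$$
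and these three matrices have norm $|C|$. Each summand of $\mathcal D$ thus equals
$$2\operatorname{tr}\big((\mathrm{Id}-F^\top F')\,C(\mathrm{Id}-E'^\top E)C^\top\big).\tag{8}$$
Both factors in the trace have positive semidefinite symmetric parts. It suffices to show that the second is symmetric.

Since $\Phi$ and $\Phi'$ have the same Gram matrix and $D_2=D_2'$, Step 1 and orthogonal equivariance give $\Lambda_2=\Phi S_0$ and $\Lambda_2'=\Phi'S_0$ for a common matrix $S_0$. Hence $EC^\top=\Phi S$ and $E'C^\top=\Phi'S$ for a common $S$. Therefore $CE'^\top EC^\top=S^\top\Phi'^\top\Phi S$ is symmetric, and (8) is nonnegative.

With probability tending to one, all the matrices involved obey a fixed norm bound that does not depend on $\vartheta$. Up to rotations, a pair of samples lives in dimension at most $6k$. Optimality of the frames and (6) are closed conditions. By compactness, we can choose $\vartheta$, independently of $M$, so that on this event
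$$\mathcal D+\vartheta^2|\mathbf C-\mathbf C'|^2+\vartheta^2\min(a,1)\ge-\delta/\beta_0.\tag{9}$$

*Step 4: $\mathbb E[\min(a,1)]\to0$, uniformly in $t$, on average over independent uniform $v_{ij}\in[1,2]$.* We follow the method of [14, Chapter 3] and [15]. Fix $(i,j)$ and let $s=2^{-i-j}M^{1/3}$. Let $\mathsf k_{ll'}$ be the covariance of $\chi_{ij}$ evaluated at samples $l$ and $l'$.

The function $\mathcal Z=-\beta\mathcal F$ is convex in $v=v_{ij}\in[0,3]$. We have $\mathcal Z'=s[\chi_{ij}]$ and $\mathbb E\mathcal Z'=vs^2(1-\mathbb E[\mathsf k_{12}])\in[0,3s^2]$. Integrating $\mathbb E\mathcal Z''$ gives
$$\int_1^2\mathbb E\big[(\chi_{ij}-[\chi_{ij}])^2\big]dv\le3.$$
The Gaussian Poincaré inequality gives $\mathbb E|\mathcal Z-\mathbb E\mathcal Z|=O(\sqrt M)$. Comparing $\mathcal Z'$ with difference quotients of step $\tau=M^{-1/12}$ yields
$$\int_1^2\mathbb E|\mathcal Z'-\mathbb E\mathcal Z'|\,dv=O(\tau s^2+\sqrt M/\tau)=O(M^{7/12}).$$
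So $\mathbb E\big[|\chi_{ij}-\mathbb E[\chi_{ij}]|\big]=O(M^{1/4})=o(s)$ on average. For a bounded function $f$ of the points $\omega$ of $n$ samples, integration by parts in $\chi_{ij}$ now gives, on average,
$$n\,\mathbb E[f\mathsf k_{1,n+1}]=\mathbb E[f]\,\mathbb E[\mathsf k_{12}]+\sum_{l=2}^n\mathbb E[f\mathsf k_{1l}]+o(1).\tag{10}$$

Suppose that the claim fails. Choose a sequence of instances and parameters along which all the errors in (10) vanish, the array of pairwise values of $(a_1,a_2)$ converges in law, and $\pi=\mathbb P(a>\eta)>0$ in the limit for some $\eta>0$. By the Stone–Weierstrass theorem, the limit array satisfies (10) exactly, with any bounded Borel function of $(a_1,a_2)$ in place of $\mathsf k$.

Let $p_n$ be the limiting probability that $a>\eta$ for all pairs among $n$ samples. By (10) and a union bound,
$$p_{n+1}\ge p_n-n\cdot\frac{(1-\pi)p_n}n=\pi p_n.$$
Hence there are arbitrarily large families of uniformly bounded points $\omega_l$ with $a>\eta$ for all pairs.

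This is impossible. For any $n$ and $\tau>0$, Ramsey's theorem provides $2n$ of these points on which $\Phi_l^\top\Phi_l$, the matrices $D_2$, and $\Phi_l^\top\Phi_{l'}$ for $l<l'$ are each constant up to $\tau$. The means $\bar\Phi,\bar\Phi'$ of the first and second halves satisfy $|\bar\Phi-\bar\Phi'|^2=O(\tau+1/n)$. Thus $\Phi_l^\top\Phi_{l'}$ is close to $\bar\Phi^\top\bar\Phi'$, which is close to the symmetric matrix $\bar\Phi^\top\bar\Phi$. So $a$ is arbitrarily small, a contradiction.

Integrating (7), and using (9) and Step 4, gives $\mathbb E\mathcal F(1)\ge\mathbb E\mathcal F(0)-\delta-o(1)$ on average over the $v_{ij}$. Since $|\mathcal F-\min_\theta c_\theta|\le\delta+o(1)$ and $\delta$ is arbitrary, the theorem follows. ∎

### 3.3. Properties of the modified gradient operator

We now show that monotonicity strongly restricts how a solution can correlate with the Gaussian matrices in (5).

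**Lemma 3.4** *Let $X,Z$ be matrices of equal size with $m$ columns. For $A\in\mathbb R^{m\times m}$, write $A_s=(A+A^\top)/2$. Then*
$$\inf_{A_s\succ0}\tfrac14\big|(XA-Z)A_s^{-1/2}\big|^2\le\operatorname{tr}_-(ZX^\top).$$

*Proof:* By appending arbitrarily small rows, we may assume that $[X,Z]$ has rank $2m$. The symmetric part of $ZX^\top$ then has signature $(m,m)$, and its range contains the columns of $X$ and $Z$. Let $X_\pm,Z_\pm$ be the coordinates of $X,Z$ in orthonormal bases of its positive and negative spectral subspaces.

The symmetric part of $Z_+X_+^\top$ is positive definite. So $A=X_+^{-1}Z_+$ exists and $A_s\succ0$. The off-diagonal block $Z_+X_-^\top+X_+Z_-^\top$ vanishes, which gives $Z_-=-X_-A^\top$. Thus $XA-Z$ has components $0$ and $2X_-A_s$. The value attained is
$$\operatorname{tr}(X_-A_sX_-^\top)=-\operatorname{tr}(Z_-X_-^\top)=\operatorname{tr}_-(ZX^\top).\qquad∎$$

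**Lemma 3.5** *Let $\mathbf B$ be standard, with $n\in[M,\bar qM]$ rows and a fixed number of columns. Let $\mathcal M$ be a deterministic maximal $\mu$-strongly monotone operator on $\mathbb R^{n\times m}$, with $m$ and $\mu>0$ fixed. Let $\mathcal V\subset\mathbb R^n$ be a deterministic subspace of dimension at most two. Consider all relations*
$$X=X_0+X_1,\qquad Z_0-\mathbf BS-Z_1\in\mathcal MX,$$
*where the columns of $X_0,Z_0$ lie in $\mathcal V$, and $X_0,X_1,Z_0,Z_1,S$ obey a fixed norm bound. Uniformly over these relations and over all orthogonal projectors $\Pi$,*
$$\langle\Pi\mathbf B^\top X,S\rangle+\mu\|\mathbf B\|^{-2}|\Pi\mathbf B^\top X|^2\le\operatorname{tr}_-(Z_1X_1^\top)+o(1).\tag{11}$$

*Proof:* Fix $A$ with $A_s\succ0$. Let $X^\circ$ be the unique solution of
$$Z_0-\mathbf B(\mathrm{Id}-\Pi)S\in\mathcal MX^\circ+(X^\circ-X_0)A.$$
We may assume that the graph of $\mathcal M$ meets a fixed ball, since otherwise there is nothing to prove. Then $X^\circ$ is bounded when $\|\mathbf B\|\le\ell_0$.

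For fixed $(\Pi,S,X_0,Z_0)$, the matrix $X^\circ$ is independent of $\mathbf B\Pi$, so $\Pi\mathbf B^\top X^\circ=o(1)$. This holds uniformly, because the expression is Lipschitz in these parameters, which range over a bounded set of fixed dimension.

With $\Delta=X-X^\circ$, strong monotonicity gives
$$\mu|\Delta|^2+\langle\Pi\mathbf B^\top\Delta,S\rangle\le\langle\Delta,X_1A-Z_1\rangle-\langle\Delta,\Delta A_s\rangle\le\tfrac14\big|(X_1A-Z_1)A_s^{-1/2}\big|^2.$$
Also $\Pi\mathbf B^\top X=\Pi\mathbf B^\top\Delta+o(1)$ and $|\Pi\mathbf B^\top\Delta|\le\|\mathbf B\||\Delta|$.

Both sides in Lemma 3.4 depend only on the Gram matrix of $[X_1,Z_1]$, which ranges over a compact set. Finitely many matrices $A$ therefore achieve the bound of that lemma to any given accuracy. This proves (11). ∎

Let $\mathcal M$ be maximal monotone on $\mathbb R^{N\times m}$ and let $\mathcal U$ be firmly nonexpansive on $\mathbb R^{M\times m}$, both deterministic. Fixed points and orbit segments will be written as solutions of
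$$e_1-\kappa X-\rho^{-1}V^\top Y\in\mathcal MX,\qquad Y=\mathcal U(HX+e_2),\tag{12}$$
where $e_1,e_2$ are residuals. A *surrogate solution* solves (12) with $(\widehat H,\widehat V)$ in place of $(H,V)$, for frames such that the columns of $X$ and $Y$ lie in the ranges of $E_1$ and $F_1$.

We also need a *pinned* variant. It is specified by deterministic unit vectors $h^\circ,u^\circ$ and bounded deterministic vectors $\xi,\zeta$. The first columns of $\Xi$ and $B$ are replaced by $\xi$ and $\zeta$, including in $\Xi_V$ and $B_H$. The first columns of $E$ and $F$ are required to be $h^\circ$ and $u^\circ$.

The next proof is where the threshold $\kappa_*$ arises.

**Proposition 3.6** *Fix $k,m$ and a bound on $X,Y,e_1,e_2$. All surrogate solutions obeying this bound, pinned or not, satisfy*
$$|[B_2,B_\perp]^\top X|^2+|[\Xi_2,\Xi_\perp]^\top Y|^2\le C\,\mathsf e,\qquad\mathsf e=|e_1||X|+|e_2||Y|+o(1),$$
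*where $C$ depends only on $\varepsilon,\kappa,\bar q$.*

*Proof:* Consider first the unpinned case. Set $\kappa_1=(\kappa+\kappa_*)/2$, $X_E=E^\top X$ and $Y_F=F^\top Y$, so that $X=EX_E$ and $Y=FY_F$. Let
$$\nu=\operatorname{tr}_-\big((\Xi_V^\top Y+\rho\kappa_1X_E)X_E^\top\big),\qquad\pi=\operatorname{tr}_+(B_H^\top XY_F^\top).$$

Apply Lemma 3.5 to the operator $\rho(\mathcal M+(\kappa-\kappa_1)\mathrm{Id})$, with
$$\mathbf B=[B,B_\perp],\qquad S=\tbinom{Y_F}{0},\qquad Z_1=E(\Xi_V^\top Y+\rho\kappa_1X_E)-\rho e_1.$$
With $\mu_1=\rho(\kappa-\kappa_1)/\ell_0^2$, we get for every projector $\Pi$
$$\big\langle\Pi[B,B_\perp]^\top X,\tbinom{Y_F}0\big\rangle+\mu_1|\Pi[B,B_\perp]^\top X|^2\le\nu+\mathsf e.\tag{13}$$
Apply it next to the 1-strongly monotone operator $\mathcal U^{-1}$, with
$$\mathbf B=[\Xi,\Xi_\perp],\qquad S=-\tbinom{X_E}0,\qquad Z_1=-FB_H^\top X-e_2.$$
Here $\|\mathbf B\|=1+o(1)$, so
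$$-\big\langle\Pi[\Xi,\Xi_\perp]^\top Y,\tbinom{X_E}0\big\rangle+|\Pi[\Xi,\Xi_\perp]^\top Y|^2\le\pi+\mathsf e.\tag{14}$$

Let $\Pi_\pi,\Pi_\nu$ be projectors attaining $\pi,\nu$. Put $\mathsf x=\Pi_\nu X_E$, $\mathsf y=\Pi_\nu\Xi_V^\top Y$ and $v=(\rho,\bar\rho)^\top$. Take $\Pi=vv^\top\otimes\Pi_\pi$ in (13) and $\Pi=vv^\top\otimes\Pi_\nu$ in (14). This gives
$$\rho\pi\le\nu+\mathsf e,\qquad-\rho\langle\mathsf x,\mathsf y\rangle+|\mathsf y|^2\le\pi+\mathsf e.$$
Since $\nu=-\langle\mathsf x,\mathsf y\rangle-\rho\kappa_1|\mathsf x|^2$, it follows that
$$\rho|\mathsf y|^2+\bar\rho^2\langle\mathsf x,\mathsf y\rangle+\rho\kappa_1|\mathsf x|^2\le2\mathsf e.$$
This quadratic form is positive definite because $\kappa_1>\kappa_*$. Hence $|\mathsf x|^2+|\mathsf y|^2$, $\nu$ and $\pi$ are all at most $C\mathsf e$.

Now let $\Pi$ in (13) and (14) select the columns $[B_2,B_\perp]$ and $[\Xi_2,\Xi_\perp]$. The inner products vanish, because the lower blocks of $X_E$ and $Y_F$ are zero. The claim follows.

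In the pinned case, delete the first columns of $E,F,\Xi,B,\Xi_V,B_H$ in the argument above. The deleted terms have their columns in $\operatorname{span}(h^\circ,\zeta)$ or in $\operatorname{span}(u^\circ,\xi)$, and they are placed in $X_0,Z_0$ of Lemma 3.5. The first columns of $B_\perp,\Xi_\perp$ stay in $\mathbf B$, with zero rows in $S$. They are selected only by the last choice of $\Pi$. ∎

Fix $\eta_0\in\,]0,1]$ with $\bar\rho^2(1+2\eta_0)<2\rho\sqrt\kappa$. We consider the law of $(H,V)$ conditioned on
$$Hh^\circ=\xi+\rho\langle\zeta,h^\circ\rangle u^\circ,\qquad V^\top u^\circ=\zeta+\rho\langle\xi,u^\circ\rangle h^\circ,\tag{15}$$
where
$$|\xi|\le1+\eta_0,\qquad|\zeta|\le\ell_0+2.\tag{16}$$

**Proposition 3.7** *There are constants $C_1,\ell_1\ge1$, depending only on $\varepsilon,\kappa,\bar q$, with the following property. Fix $m$ and $R_1$. Suppose that $0\in\mathcal M0$, $\mathcal U(0)=0$ and (16) holds. Conditionally on (15), with high probability, $\|H\|,\|K\|\le\ell_1$ and every solution of (12) with $|X|+|Y|\le R_1$ satisfies*
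$$|X|+|Y|\le C_1(|e_1|+|e_2|)+1.\tag{17}$$

*Proof:* We may assume $|e_1|+|e_2|\le R_1+1$. For a pinned surrogate solution, monotonicity gives
$$|Y|^2+\rho^2\kappa|X|^2-\mathsf e\le\langle Y,(\widehat H-\rho\widehat V)X\rangle.$$
By (5), the right-hand side equals
$$\bar\rho^2\langle Y,\Xi X_E\rangle-\rho\bar\rho\langle\Xi_\perp^\top Y,X_E\rangle+\bar\rho\langle Y_F,B_\perp^\top X\rangle.$$
The columns of $\Xi$ are asymptotically orthogonal, so $\|\Xi\|\le1+\eta_0+o(1)$. The choice of $\eta_0$ and Proposition 3.6 give $|X|+|Y|\le C\sqrt{\mathsf e}$. Hence
$$|X|+|Y|\le C_1(|e_1|+|e_2|)+o(1).\tag{18}$$

Let $(H_0,V_0)$ be an unconditioned pair. Checking the entries in orthonormal bases that begin with $h^\circ$ and $u^\circ$ shows that the conditional law is that of
$$\begin{aligned}H&=H_0+(\xi-H_0h^\circ)h^{\circ\top}+\rho u^\circ(\zeta-V_0^\top u^\circ)^\top+\rho\langle u^\circ,V_0h^\circ\rangle u^\circ h^{\circ\top},\\ V&=V_0+\rho(\xi-H_0h^\circ)h^{\circ\top}+u^\circ(\zeta-V_0^\top u^\circ)^\top+\rho\langle u^\circ,H_0h^\circ\rangle u^\circ h^{\circ\top}.\end{aligned}\tag{19}$$
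This gives the norm bounds. The last terms in (19) are smaller than any fixed constant with high probability. We move them into $e_1,e_2$, and it remains to prove (17) with $\frac12$ in place of $1$.

Take $k=m+1$. Choose $E_1,F_1$ with first columns $h^\circ,u^\circ$ and with ranges containing the columns of $X,Y$. System (12) then involves $(H_0,V_0)$ only through $P=H_0E_1$ and $Q=V_0^\top F_1$. Let $\Theta$ be the set of tuples with $\|P\|,\|Q\|\le\ell_0$ for which some solution with $|X|+|Y|\le R_1$ violates the desired bound.

Substitute the unpinned surrogate for $(H_0,V_0)$ in (19). The result is the pinned surrogate up to $o(1)$, because $B_H^\top h^\circ$ and $\Xi_V^\top u^\circ$ are $o(1)$ before pinning. So $\hat d<\eta$ would produce a pinned surrogate solution with residuals changed by $O(\eta)+o(1)$. For small fixed $\eta$, this contradicts (18) with probability tending to one. By Theorem 3.3, $d>0$ with high probability, so no violating solution exists. ∎

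### 3.4. Fixed points

The fixed points of (3) are the vectors $h=Tp$, where $(p,r)$ is a zero of
$$\Psi(p,r)=\big(p-(1-\gamma\kappa)Tp+\gamma KUr,\ \ HTp-r\big).$$
Put $u=Ur$ and $s=\rho((1-\gamma\kappa)h-p)/\gamma$. The equation $\Psi(p,r)=0$ means $Hh=r$ and $V^\top u=s$. If $u\ne0$, it has the form (15), with $h^\circ=h/|h|$ and $u^\circ=u/|u|$. Since $\rho<1$, the corresponding $(\xi,\zeta)$ is uniquely determined by $(p,r)$. Define the deterministic set
$$\mathcal T=\{(p,r)\mid |p|,|r|\le C_2,\ |Ur|\ge1/C_2,\ \text{(16) holds}\}.$$

**Proposition 3.8** *For a suitable $C_2=C_2(\varepsilon,\kappa,\bar q,R,\gamma)$, the map $\Psi$ has a zero in $\mathcal T$ with high probability.*

*Proof:* Let $\mathcal M$ be the sum of $\mathcal A$ and the normal cone of the ball with center $h_g$ and radius $R_1$. It is maximal monotone. By Brouwer's theorem, there is an $h$ with
$$-\kappa h-Ku\in\mathcal Mh,\qquad u=U(Hh).$$
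Strong monotonicity gives $|h-h_g|\le\|K\||u|/\kappa$. Hence
$$|u|\ge\frac{|U(Hh_g)|}{1+\|H\|\|K\|/\kappa}.$$
By (4) and concentration, $|u|$ is bounded below with high probability. Also $|h|\ge1$.

Apply Theorem 3.3 with $k=1$. Let $\Theta$ consist of the tuples $(h^\circ,u^\circ,r/|h|,s/|u|)$ for which $-\kappa h-s/\rho\in\mathcal Mh$, $u=Ur$, the above lower bounds hold, the last two entries have norm at most $\ell_0$, and $|\xi|>1+\eta_0$. If $\hat d<\eta$, Proposition 3.6 and (5) give a tuple in $\Theta$ with
$$r/|h|=\Xi_1+\rho\langle B_1,h^\circ\rangle u^\circ,\qquad s/|u|=B_1+\rho\langle\Xi_1,u^\circ\rangle h^\circ,$$
up to $O(\sqrt\eta)+o(1)$. Then $|\xi|=1+O(\sqrt\eta)+o(1)$, a contradiction for small $\eta$. So $|\xi|\le1+\eta_0$ with high probability, and $|\zeta|\le\|V\|+|\xi|\le\ell_0+2$.

Finally, monotonicity gives
$$|u-U(0)|^2+\rho^2\kappa|h-h_g|^2\le\langle u,(H-\rho V)h\rangle+\ell_0(R+1)(|h|+|u|).$$
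By (15), the first term on the right is $\bar\rho^2\langle\xi,u^\circ\rangle|u||h|\le\bar\rho^2(1+\eta_0)|u||h|$. Thus $|h|+|u|$ is bounded by a constant that does not depend on $R_1$. For large $R_1$ the ball constraint is inactive, and $h$ is a fixed point of (3). ∎

### 3.5. Convergence result

**Definition 3.9** A Lipschitz map is *$D$-tame* if its derivative along every line, parametrized by arc length, has total variation at most $D$ on each segment of length $\sigma$.

Set $\ell=\kappa+\ell_1^2$ and $\gamma_0=1/(8C_1^2\ell^3)$.

**Lemma 3.10** *Let $\gamma\in\,]0,\gamma_0]$. There are $C,c_1>0$ and $\lambda\in\,]0,1[$ such that the following holds for large $M$, with $J=\lceil e^{c_1M}\rceil$. If $T$ and $U$ are $D$-tame, there is a set $\mathcal N\subset\mathcal T$ of Lebesgue measure at most $C^MD2^{-J}$ with this property. For every $(p,r)\in\mathcal T\setminus\mathcal N$, conditionally on $\Psi(p,r)=0$, with high probability every orbit of (3) with $|h_0-Tp|\le2^J$ satisfies*
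$$(\forall n\in\mathbb N)\qquad|h_n-Tp|\le C\lambda^n|h_0-Tp|.\tag{20}$$

*Proof:* For $t>0$, let $T_tv=(T(p+tv)-Tp)/t$ and $U_tv=(U(r+tv)-Ur)/t$. These maps are firmly nonexpansive and vanish at $0$. Write $T_t=(\mathrm{Id}+\gamma\mathcal A_t)^{-1}$. The rescaled errors $d_n=(h_n-Tp)/t$ obey
$$d_{n+1}=T_t(d_n-\gamma w_n),\qquad w_n=\kappa d_n+KU_t(Hd_n).$$
When $\|H\|,\|K\|\le\ell_1$, the vector $w_n$ is an $\ell$-Lipschitz function of $d_n$. In particular $|d_{n+1}|\le(1+\gamma\ell)|d_n|$.

*One scale.* Let $|d_0|\le1$ and $X=[d_1,\dots,d_m]$. Firm nonexpansiveness gives
$$|d_{n+1}|^2-|d_n|^2+|d_{n+1}-d_n|^2\le2\gamma\ell|d_n||d_{n+1}|.$$
Summing yields $\sum_{n<m}|d_{n+1}-d_n|^2\le1+2\gamma\ell(1+|X|^2)$.

Define $\mathcal M$ columnwise by
$$(\mathcal MX)_n=\mathcal A_td_n+\gamma^{-1}(d_n-1_{n>1}d_{n-1}).$$
It is maximal monotone, since the backward difference is a monotone linear map. Let $\mathcal U$ apply $U_t$ to each column. Then $X$ and $Y=\mathcal U(HX)$ solve (12), with $e_2=0$ and $(e_1)_n=w_n-w_{n-1}+1_{n=1}d_0/\gamma$. Thus
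$$|e_1|\le\gamma^{-1}+\ell+\ell\sqrt{2\gamma\ell}\,(1+|X|).$$
Use Proposition 3.7 with $R_1=(1+\ell_1)\sqrt m(1+\gamma\ell)^m$. Since $\gamma\le\gamma_0$, it gives
$$|X|\le C_3=2C_1(\gamma^{-1}+\ell)+3.$$
This bound does not depend on $m$. Fix $m\ge16C_3^2$. With high probability, every $d_0$ in the unit ball then satisfies $\min_{1\le n\le m}|d_n|\le\frac14$.

For small $c_1$, a union bound gives this conclusion simultaneously at all scales $t=2^j$ with $|j|\le J$.

*Smaller scales.* Put $t_0=2^{-J}$ and $R_2=(1+\ell_1)(1+\gamma\ell)^{m+1}$. Take $\delta$-nets of the unit spheres of $\mathbb R^N$ and $\mathbb R^M$. Let $\mathcal N$ consist of the points $(p,r)\in\mathcal T$ such that, for some net direction, the derivative of $T$ from $p$, or of $U$ from $r$, has variation greater than $\delta$ over length $R_2t_0$. On each line in a given direction, the offending points have measure $O(DR_2t_0/\delta)$. Fubini's theorem gives the stated bound on the measure of $\mathcal N$.

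Outside $\mathcal N$, for all $t\le t_0$, the maps $T_t,U_t$ differ from $T_{t_0},U_{t_0}$ by at most $3R_2\delta$ on the ball of radius $R_2$. For a small fixed $\delta$, the $m$-step orbits at scales $t$ and $t_0$ therefore differ by at most $\frac14$.

Consequently, for every integer $j\le J$, an error of size at most $2^j$ falls to at most $2^{j-1}$ within $m$ steps. This proves (20), with $\lambda=2^{-1/m}$. ∎

**Theorem 3.11** *Suppose that Assumption 3.1 holds and let $\gamma\in\,]0,\gamma_0]$, where $\gamma_0$ depends only on $\varepsilon,\kappa,\bar q$. There are $C,c,M_0>0$ and $\lambda\in\,]0,1[$, depending only on $\varepsilon,\kappa,\bar q,R,\gamma$, such that the following holds for $M\ge M_0$, with $\Omega=\exp(e^{cM})$.*

*(i) With probability at least $1-e^{-cM}$, there is a point $\tilde x$ with $|\tilde x-\bar x|\le C\sigma$ such that every orbit of (2) with $|x_0-\bar x|\le\sigma\Omega$ satisfies*
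$$(\forall n\in\mathbb N)\qquad|x_n-\tilde x|\le C\lambda^n|x_0-\tilde x|+\sigma/\Omega.$$

*(ii) If $\operatorname{prox}_{\gamma g}$ and $\nabla\psi$ are $\Omega$-tame, the term $\sigma/\Omega$ can be removed. Then $\tilde x$ is the unique fixed point of (2) in that ball, and all these orbits converge to it linearly.*

*Proof:* (ii): Take $c\le c_1/2$. We prove the claim under the weaker assumption of $\Omega^3$-tameness.

For $(p,r)\in\mathcal T$, the Gaussian vector $\Psi(p,r)$ is nondegenerate, since $\rho<1$ and $|Tp|,|Ur|$ are bounded below. Let $\phi(p,r)$ be its density at $0$. The Jacobian of $\Psi$ exists almost everywhere and equals
$$\mathbf J=\begin{pmatrix}\mathrm{Id}-(1-\gamma\kappa)T'(p)&\gamma KU'(r)\\HT'(p)&-\mathrm{Id}\end{pmatrix}.$$
For every nonnegative Borel function $f$ of $(p,r,H,K)$, the Kac–Rice formula [2] reads
$$\mathbb E\sum_{(p,r)\in\mathcal T,\ \Psi(p,r)=0}f=\int_{\mathcal T}\phi(p,r)\,\mathbb E_{p,r}\big(f\,|\det\mathbf J|\big)\,dp\,dr,\tag{21}$$
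where $\mathbb E_{p,r}$ is conditioned on $\Psi(p,r)=0$. Lipschitz regularity suffices here. Indeed, the set $\{(p,r,H,K)\mid\Psi=0\}$ has locally Lipschitz charts, given by $(p,r)$ and the unconstrained Gaussian coordinates. Identity (21) is the area formula for its projection onto $(H,K)$.

For $f\le1$ the integrand is at most $M^{CM}$. So the expected number of zeros is finite, and with high probability none lies in the set $\mathcal N$ of Lemma 3.10.

We next compare two moments of the determinant. Apply Proposition 3.7 with $m=1$, $R_1=2$, $(\mathrm{Id}+\gamma\mathcal M)^{-1}=T'(p)$ and $\mathcal U=U'(r)$. By homogeneity, it gives $|X|+|Y|\le2C_1(|e_1|+|e_2|)$ for all solutions. If $\mathbf J(v_1,v_2)=(\gamma e_1,-e_2)$, then $X=T'(p)v_1$ and $Y=U'(r)v_2$ solve (12), and
$$v_1=(1-\gamma\kappa)X-\gamma KY+\gamma e_1,\qquad v_2=HX+e_2.$$
Hence, with high conditional probability, the singular values $s_i$ of $\mathbf J$ all exceed a constant $c_2>0$.

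The function $\mathcal L=\sum_i\log\max(s_i,c_2)$ is $O(\sqrt M)$-Lipschitz in $(H,K)$, whose conditional covariance is $O(1/M)$. It is therefore sub-Gaussian with a bounded variance parameter. We have $|\det\mathbf J|\le e^{\mathcal L}$, with equality with high probability. Thus
$$\big(\mathbb E_{p,r}|\det\mathbf J|^2\big)^{1/2}\le C\,\mathbb E_{p,r}|\det\mathbf J|.\tag{22}$$

Let $\mathsf Z$ count the zeros in $\mathcal T\setminus\mathcal N$, and let $\mathsf Z_b$ count those for which the conclusion of Lemma 3.10 fails. A zero satisfying (20) attracts the fixed point associated with every zero in $\mathcal T$. There is thus at most one such zero, and $\mathsf Z\le1+\mathsf Z_b$. By (21), (22), Lemma 3.10 and the Cauchy–Schwarz inequality,
$$\mathbb E\mathsf Z_b\le Ce^{-c_3M}\,\mathbb E\mathsf Z\le Ce^{-c_3M}(1+\mathbb E\mathsf Z_b)$$
for some $c_3>0$. So $\mathsf Z_b=0$ with high probability. The zero supplied by Proposition 3.8 therefore satisfies (20). Since $2^J\ge\Omega^4$ for large $M$, this proves (ii).

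(i): Set $\tau=\Omega^{-2}$. Replace $T$ by $\mathbb ET(\cdot+\tau z_1)$ and $U$ by $\mathbb EU(\cdot+\tau z_2)$, where $z_1,z_2$ are standard vectors. The new maps are firmly nonexpansive and uniformly within $O(\tau)$ of the old ones. Their second derivatives along lines are at most $\sqrt M/\tau\le\Omega^3$.

The point $h_g$ is the fixed point of the contraction $T((1-\gamma\kappa)\,\cdot)$, so it moves by $O(\tau)$. The last coordinate of $T$ remains $1$. Hence (4) holds with $2R$ in place of $R$, and the proof of (ii) gives a point $\tilde h$ satisfying (20) for the smoothed iteration.

Choose $m$ with $C\lambda^m\le\frac12$. Over $m$ steps from a common point, the original and smoothed orbits differ by $O(\tau)$. The original orbit therefore satisfies
$$|h_{n+m}-\tilde h|\le\tfrac12|h_n-\tilde h|+O(\tau).$$
Iterating this inequality and adjusting $C,\lambda$ proves (i). ∎

The threshold cannot be lowered, even for least squares with a linear constraint.

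**Proposition 3.12** *Let $0<\kappa<\kappa_*$ and $N\ge(1+\kappa_*)M$. Take $\psi=\frac12|\cdot|^2$, $\bar x=0$ and $\bar b=0$. Let $g$ be the indicator of a coordinate subspace of dimension $\lfloor(1+\kappa_*)M\rfloor$. Fix any $\gamma>0$, $C>0$ and $\lambda\in\,]0,1+\gamma(\kappa_*-\kappa)[$. With probability tending to one, there are two orbits of (2) and an integer $n$ such that*
$$|x_n-x_n'|>C\lambda^n|x_0-x_0'|.$$
*Thus Assumption 3.1(i)–(iii) holds with $R=2$, but the conclusion of Theorem 3.11 fails for every step-size.*

*Proof:* Restrict $H,G,K$ to the subspace. The iteration is affine there, with linear part $\mathrm{Id}-\gamma(KH+\kappa\,\mathrm{Id})$. If the claimed inequality never holds, a Neumann series at the point $1+\gamma(\kappa_*-\kappa)$ bounds $\|(KH+\kappa_*\mathrm{Id})^{-1}\|$ by a constant. We show that this norm tends to infinity in probability.

By the Marchenko–Pastur law, $M^{-1}\operatorname{tr}(HH^\top+s\,\mathrm{Id})^{-1}$ converges to the positive solution $\mathsf m(s)$ of
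$$s\mathsf m+\frac{(1+\kappa_*)\mathsf m}{1+\mathsf m}=1.$$
At $s=\kappa_*$, this gives $\mathsf m=2/\varepsilon^2$ and $(s\mathsf m)'=\mathsf m/2$. With $S=HH^\top+\kappa_*\mathrm{Id}$, it follows that $\varepsilon^2|S^{-1}H|^2/M\to1$.

Write $HK+\kappa_*\mathrm{Id}=S(\mathrm{Id}-A)$, where $A=-\varepsilon S^{-1}HG^\top$. Let $v$ be a deterministic unit vector. For fixed $j$, the vectors $v,Av,\dots,A^jv$ are asymptotically orthonormal. This follows by induction, conditionally on $H$: the matrix $G^\top$ maps the component of $A^iv$ orthogonal to its predecessors to an independent Gaussian vector.

So $w=j^{-1/2}\sum_{i<j}A^iv$ satisfies $|w|=1+o(1)$ and $|(\mathrm{Id}-A)w|=\sqrt{2/j}+o(1)$. For large $j$, we have $|HKw|\ge\kappa_*/2$, so $|Kw|$ is bounded below. On the other hand,
$$|(KH+\kappa_*\mathrm{Id})Kw|=|KS(\mathrm{Id}-A)w|=O(j^{-1/2})+o(1).$$
Since $j$ is arbitrary, the claim follows. ∎

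**Remark 3.13** In the complex Gaussian analogue, $-\kappa_*$ is the leftmost point, over all aspect ratios, of the limiting spectrum of $KH$ computed in [1]. The threshold is sharp for the class of convex penalties. A particular penalty may need less regularization.

## 4. Examples

### 4.1. Example 1: Comparison with the monotonicity condition

Let $N/M\to q>1$. We have
$$\langle h,KHh\rangle=\frac{|(H+V)h|^2-|(H-V)h|^2}{4\rho},$$
and $H+V$ and $H-V$ are independent. Maximizing $|(H-V)h|$ over unit vectors in the kernel of $H+V$ shows that monotonicity of $L$, and hence the condition of [7], requires
$$\kappa\ge\tfrac12\big(\sqrt{1+\varepsilon^2}-1\big)\big(1+\sqrt{q-1}\big)^2-o(1).$$
For a 10% mismatch ($\varepsilon=0.1$) and $N=4M$, this bound is about $1.9\times10^{-2}$. The threshold $\kappa_*$ is about $2.5\times10^{-5}$, roughly 750 times smaller. Unlike the monotonicity bound, it does not grow with the undersampling ratio.

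### 4.2. Example 2: Nonseparable penalties and robust data terms

Suppose that the epigraphs of $g$ and $\psi$ are projections of sets defined by $M^{O(1)}$ polynomial inequalities of bounded degree in $M^{O(1)}$ variables. Consider the derivative, along a line, of one coordinate of $\operatorname{prox}_{\gamma g}$ or $\nabla\psi$. By quantifier elimination with a bounded number of blocks [3, Chapter 14], each of its superlevel sets is a union of at most $\exp(M^{O(1)})$ intervals. This derivative is bounded by one, so the coarea formula shows that both maps are $\exp(M^{O(1)})$-tame.

Under Assumption 3.1, Theorem 3.11(ii) therefore applies for large $M$ to wavelet $\ell_1$ norms, isotropic and directional total variation, group norms, the nuclear norm, box constraints, and sums of these. This includes both types of penalty used in the experiments of [7].

For the Huber data term with threshold proportional to $\sigma/\sqrt M$, we have $|\nabla\psi|=O(\sigma)$ everywhere. Moreover $\mathbb E|\nabla\psi(Hx_g-y)|$ is at least a constant times $\sigma$, since each coordinate of $Hx_g-y$ is Gaussian with variance at least $\sigma^2/M$. Assumption 3.1(iii) then reduces to $|x_g-\bar x|=O(\sigma)$. The constants in Theorem 3.11 do not depend on the outliers $\bar b$.

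## 5. Conclusion

For underdetermined Gaussian problems satisfying Assumption 3.1, the spectral threshold $\kappa_*$ stabilizes the mismatched PGA for every convex penalty and every convex data term with a 1-Lipschitz gradient. This holds at all iterations, and from all starting points in a ball of doubly exponential radius, including points chosen with knowledge of the matrices. Convergence is exact for tame functions, and otherwise holds up to a doubly exponentially small error. When $N\ge(1+\kappa_*)M$, the threshold is sharp for this class.

The proof gives dimension-free step-sizes and rates but does not optimize them, and the constants $c$ and $M_0$ are not explicit. It does not cover structured tomographic operators or nonsmooth data terms. Extending Theorem 3.3 to more structured random operators is a natural next step.
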